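## Local Recovery of the Minimum Norm Solution from the Limits of the Ben-Israel Iteration for Nonresonant Analytic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boggs [4] observed that the Ben-Israel iteration $x_{k+1}=x_k-tF'(x_k)^+F(x_k)$ need not find the minimum norm least squares solution. For fixed $x_0$, its limit $z(t)$ may depend on the constant steplength $t$. We ask whether these limits determine the solution $x^*$ nearest to $x_0$, which for $x_0=0$ is the minimum norm solution. We prove that they do if $F$ is real analytic, $F'$ has constant rank, and $x_0$ is close enough to a solution satisfying a second order condition and a nonresonance condition. Both conditions are automatic when the residual is zero. The point $x^*$ is then the limit of explicit linear combinations of $z(1/(N+1)),\dots,z(1/(2N+1))$, with weights that depend only on $N$. The formula extrapolates to $t=\infty$, even though $z(t)$ may have a natural boundary on the way. It is false for $C^\infty$ functions.

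**I. Introduction.** A least squares problem whose Jacobian lacks full column rank usually has a continuum of solutions, and one has to choose among them. Let $F:D\subset R^n\to R^m$ with $D$ open, let $\Phi=\frac12\|F\|^2$ in the $l_2$ norm, and let $Z=\{x:\nabla\Phi(x)=0\}$. The customary choice is the point $x^*$ of $Z$ nearest to a given point $x_0$. If $x_0=0$, this is the minimum norm solution.

With a constant steplength $t$, the iteration of Ben-Israel [2] is

$$(1.1)\qquad x_{k+1}=x_k-tF'(x_k)^+F(x_k),$$

where $^+$ denotes the Moore-Penrose inverse. We keep $x_0$ fixed and write $z(t)$ for the limit. For a linear problem, $z(t)=x^*$ whenever $0<t<2$. Boggs [4] pointed out that the minimum norm solution is reached only from starting points on a certain manifold, and that for nonlinear $F$ this manifold is curved. It also moves with $t$, and it can happen that every steplength gives the wrong solution (Example 3.4).

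Earlier work either estimates this error or changes the method. For full row rank, Beyn [3] showed that the sets of starting points with a common limit form a foliation orthogonal to $Z$. The error is therefore of second order in $\operatorname{dist}(x_0,Z)$; see also Zhang [12] and, for constant rank, Zeng [11]. Oymak and Soltanolkotabi [8] give conditions under which steepest descent travels at most a constant multiple of $\operatorname{dist}(x_0,Z)$. Methods that aim at $x^*$ itself add a component in the null space of $F'(x_k)$ to each step. This is done in the last section of [4], by Campbell, Kunkel and Bobinyec [5], and by Pes and Rodriguez [9], [10].

We ask a question that does not seem to have been considered: *can $x^*$ be found exactly from the limits of the unmodified iteration, with no other information about $F$?* Richardson extrapolation to $t=0$ (see Bach [1] for its uses in optimization) does not help, since $z(t)$ need not approach $x^*$ as $t\to0$. Nevertheless, we shall prove that

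$$(1.2)\qquad x^*=\lim_{N\to\infty}\ \sum_{i=0}^N w_{Ni}\,z\Big(\frac1{N+1+i}\Big),$$

where

$$(1.3)\qquad w_{Ni}=\frac{(2N+1)!}{(N!)^2}\,\frac{(-1)^{N-i}}{N+1+i}\binom Ni\binom{N+i}{i}.$$

Formula (1.2) holds for every real analytic $F$ with $F'$ of constant rank, and every $x_0$ sufficiently close to a zero of $F$. It also holds near a solution with nonzero residual, under a second order condition and a nonresonance condition. In particular, it gives the minimum norm solution when the origin lies in such a neighborhood.

The reason is that $x^*$ is, in a precise sense, the value of $z(t)$ at $t=\infty$. For large $|t|$ the iteration has unstable manifolds in place of stable ones, and these flatten onto the normal spaces of $Z$ as $t\to\infty$. Analytic continuation from small to large $t$ is in general impossible. In the complex $t$-plane, however, the stable and unstable regions touch at $t=0$, and we pass from one to the other there.

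This way of crossing a natural boundary has a precedent in small divisor theory. Marmi and Sauzin [6] connect the solutions of the linear equation $f(qx)-f(x)=g(x)$ for $|q|<1$ and $|q|>1$ by resummation at roots of unity. In [7] they prove a uniqueness property across the unit circle for some nonlinear problems with one multiplier. Here we need a quantitative statement for a nonlinear problem with several multipliers that vary along $Z$. We obtain it with Poincaré's method of majorants.

In Section II we derive an integral representation for the limits of a general iteration. In Section III we apply it to (1.1), prove (1.2), and show that analyticity is needed.

**II. Dependence of the Limit on the Steplength.** Let $G:D\subset R^n\to R^n$ be real analytic, and consider

$$(2.1)\qquad x_{k+1}=x_k-tG(x_k).$$

In this section $Z$ is the set of zeros of $G$.

*Definition 2.1.* A point $z_0\in Z$ is a *normal zero* of $G$ if the following hold near $z_0$.

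(a) $Z$ is an analytic manifold of codimension $r$, where $1\le r<n$.

(b) For $z\in Z$, the derivative $G'(z)$ maps the normal space of $Z$ at $z$ into itself. On that space it is a product $P_1P_2$ of symmetric positive definite operators that depend continuously on $z$.

Let $0<\kappa_1\le\dots\le\kappa_r$ be the eigenvalues of $P_1P_2$ at $z_0$. The zero is *nonresonant* if

$$(2.2)\qquad \kappa_i\ne\ell_1\kappa_1+\dots+\ell_r\kappa_r$$

for every $i$ and all integers $\ell_p\ge0$ with $\sum\ell_p\ge2$.

The operator $P_1P_2$ is similar, by $P_1^{1/2}$, to a symmetric positive definite one. It can therefore be diagonalized by matrices that are bounded, together with their inverses, uniformly for $z$ near $z_0$. Note also that (2.2) holds whenever $\kappa_r<2\kappa_1$.

**THEOREM 2.2.** *Let $z_0$ be a nonresonant normal zero of the real analytic map $G$. Let $0<\alpha<\kappa_1/2$ and $a>0$. There are constants $\beta>\alpha$ and $C_0$, and a neighborhood $U$ of $z_0$, such that the following holds for each $x_0\in U$.*

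*There is a unique point $x^*\in Z$ nearest to $x_0$. For $0<t<1/\beta$, the iteration (2.1) converges to a point $z(t)\in Z$, and*

$$(2.3)\qquad z(t)=x^*+\int\frac{d\sigma(\nu)}{1-t\nu}.$$

*Here $\sigma$ is a $\mathbb C^n$-valued measure, independent of $t$, on the strip $\alpha\le\operatorname{Re}\nu\le\beta$, and $\int e^{a|\nu|}\,d|\sigma|(\nu)\le C_0$.*

The proof needs some notation and two lemmas. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $j$, $k$, $\mu$, $y$ or $x_0$, and they remain valid when the small parameters $\eta$ and $\rho$ below are decreased.

Parametrize $Z$ analytically by $\zeta(y)$, $y\in R^{n-r}$, with $\zeta(0)=z_0$. Let the columns of the analytic matrices $E(y)$ and $V(y)$ be orthonormal bases of the normal and tangent spaces at $\zeta(y)$. For each $y$ we use the affine coordinates $(h,v)$ given by $x=\zeta(y)+E(y)h+V(y)v$. One step of (2.1) is then

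$$T(h,v)=\big(\Lambda h-tf(h,v),\ v-tg(h,v)\big),\qquad \Lambda=I-tK.$$

Here $K=K(y)$ is the matrix of $P_1P_2$, and $f$ and $g$, which also depend on $y$, vanish to second order at $(h,v)=0$. All these functions extend holomorphically and boundedly to a fixed complex neighborhood of $(y,h,v)=0$. We now allow $y$ and $t$ to be complex, and we put $\mu=1/t$.

For vector-valued homogeneous polynomials $\psi(h)$ of degree $j\ge2$, define

$$L_j\psi=\frac{\psi-\psi\circ\Lambda}{t},\qquad M_j\psi=\frac{\Lambda\psi-\psi\circ\Lambda}{t}=L_j\psi-K\psi,$$

where in the second formula $\psi$ has $r$ components. Both operators are polynomials in $t$. At $y=0$ the eigenvalues of $M_j$ are

$$t^{-1}\Big[(1-t\kappa_i)-\prod_p(1-t\kappa_p)^{\ell_p}\Big],\qquad \sum\ell_p=j.$$

By (2.2), none of these polynomials vanishes at $t=0$. Hence, at $y=0$, each $M_j$ is singular only for $\mu$ in a finite set $S_j\subset\mathbb C\setminus\{0\}$.

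Choose $\beta\ge4\kappa_r$ and $b\ge32\kappa_r^2/\kappa_1$, and for $k\ge1$ set

$$Q_k=\{\mu:\alpha<\operatorname{Re}\mu<\beta,\ |\operatorname{Im}\mu|<bk\},\qquad \Omega_k=(\mathbb C\cup\{\infty\})\setminus Q_k.$$

The sets $\Omega_k$ decrease with $k$, and each has $0$ and $\infty$ as interior points. Increasing $\alpha$ slightly only strengthens the theorem. Since $\bigcup S_j$ is countable, we may therefore choose $\alpha,\beta,b$ so that no $S_j$ meets any $\partial Q_k$.

Given $\eta>0$, call $(y,\mu)$ *admissible* if

$$\|\operatorname{Re}y\|\le\eta,\qquad \|\operatorname{Im}y\|\le\frac{\eta}{1+|\mu|}.$$

To estimate $L_j$ and $M_j$, we express $h$ in an eigenbasis of $K(\operatorname{Re}y)$, chosen as described after Definition 2.1. In that basis we use the maximum norm for vectors and the induced norm for matrices. The norm of a polynomial is the sum of the moduli of its coefficients, maximized over its components.

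**LEMMA 2.3.** *There are $\eta>0$ and a compact set $S\subset\mathbb C\setminus\{0\}$, disjoint from every $\partial Q_k$, with the following property. If $j\ge2$, $\mu\in\Omega_j\setminus\{0\}$ and $(y,\mu)$ is admissible, then*

$$\|L_j^{-1}\|\le C\min(1,|\mu|^{1/2}).$$

*If in addition $\mu\notin S$, then $\|M_j^{-1}\|\le C$.*

*Proof.* Write $K=\Delta+B$, where $\Delta=\operatorname{diag}(d_i)$ represents $K(\operatorname{Re}y)$ and $\|B\|\le C\eta/(1+|\mu|)$. For small $\eta$ we have

$$\kappa_1/2\le d_i\le2\kappa_r,\qquad d_i-2\alpha\ge c,\qquad \|B\|\le\kappa_1/8,\qquad \|K\|\le2\kappa_r.$$

Suppose first that $|\mu|\ge bj$. The operator $\psi\mapsto\psi'(h)\Delta h$ is diagonal on monomials, with entries at least $j\kappa_1/2$. Expanding $\psi\circ\Lambda$ in powers of $t$ shows that $L_j$ differs from this operator by at most

$$j\|B\|+\frac{(1+|t|\|K\|)^j-1-j|t|\|K\|}{|t|}\le j\|B\|+j^2|t|\|K\|^2\le \frac{j\kappa_1}{4}.$$

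Thus $\|L_j^{-1}\|\le4/(j\kappa_1)$. It follows that $\|M_j^{-1}\|\le8/(j\kappa_1)$ if $j\ge16\kappa_r/\kappa_1$.

Suppose next that $0<|\mu|<bj$. Then $\mu$ lies in the left half-plane $\operatorname{Re}\mu\le\alpha$ or in the right half-plane $\operatorname{Re}\mu\ge\beta$. The numbers $\lambda_i=1-td_i$ satisfy

$$|\lambda_i|^2=1+d_i(d_i-2\operatorname{Re}\mu)/|\mu|^2.$$

On both half-planes, $|d_i-2\operatorname{Re}\mu|$ lies between two constant multiples of $1+|\operatorname{Re}\mu|$. On the left $|\lambda_i|>1$, and on the right $\frac12\le|\lambda_i|<1$. With $\theta=\min_i\big|\log|\lambda_i|\big|$, we obtain

$$\theta\ge c(1+|\mu|)^{-2},\qquad \max_i\big|\log|\lambda_i|\big|\le C\theta.$$

Now $\Lambda=(I-t\Delta)\big(I-(\mu I-\Delta)^{-1}B\big)$, and $\|(\mu I-\Delta)^{-1}B\|\le C\eta(1+|\mu|)^{-2}$. For small $\eta$, the second factor of $\Lambda$ and its inverse therefore have norm at most $e^{\theta/4}$. So, throughout the two half-planes,

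$$(2.4)\qquad \|\Lambda^{\pm1}\|\le e^{C\theta},\qquad \|\Lambda\|\le e^{-3\theta/4}\ \text{on the right},\qquad \|\Lambda^{-1}\|\le e^{-3\theta/4}\ \text{on the left}.$$

Let $\Gamma\psi=\psi\circ\Lambda$, so that $\|\Gamma^{\pm1}\|\le\|\Lambda^{\pm1}\|^j$. On the right we write

$$L_j^{-1}=t(I-\Gamma)^{-1},\qquad M_j^{-1}=t\Lambda^{-1}(I-\Lambda^{-1}\Gamma)^{-1},$$

and on the left

$$L_j^{-1}=-t\Gamma^{-1}(I-\Gamma^{-1})^{-1},\qquad M_j^{-1}=-t\Gamma^{-1}(I-\Lambda\Gamma^{-1})^{-1}.$$

By (2.4), each operator subtracted from $I$ has norm at most $e^{-j\theta/2}$. In the formulas for $L_j$ this is true for all $j$. In those for $M_j$ it is true for $j\ge j_0$, where $j_0$ is a constant, which we take to exceed $16\kappa_r/\kappa_1$.

Since $j\ge c(1+|\mu|)$, we have $1-e^{-j\theta/2}\ge c/(1+|\mu|)$. On the right $\|\Lambda^{-1}\|\le C$, so the norms of $L_j^{-1}$ and $M_j^{-1}$ are at most $C|t|(1+|\mu|)\le C$. On the left $e^{-\theta}\le C\min(1,|\mu|)$, so they are at most

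$$C|t|(1+|\mu|)e^{-3\theta/2}\le C\min(1,|\mu|^{1/2}).$$

It remains to bound $M_j^{-1}$ for $2\le j<j_0$. Let $S$ be a union of small closed discs centered at the points of the corresponding sets $S_j$. As $\mu\to0$, the operator $\mu^{j-1}M_j$ tends to the invertible operator $\psi\mapsto(-1)^{j-1}\psi\circ K$. The bound off $S$ now follows, for small $\eta$, from continuity in $y$ and the compactness of the Riemann sphere. ∎

We next look for invariant graphs $v=\phi(h)=\sum_{k\ge2}\phi_k(h)$, where $\phi_k$ is homogeneous of degree $k$. Invariance under $T$ is expressed by

$$(2.5)\qquad t^{-1}\big[\phi(h)-\phi\big(\Lambda h-tf(h,\phi(h))\big)\big]=g(h,\phi(h)).$$

The terms of degree $k$ in (2.5) give $L_k\phi_k$ as a polynomial in $t$ and the coefficients of $K,f,g,\phi_2,\dots,\phi_{k-1}$. Thus $\phi_k=\phi_k(h;y,\mu)$ is uniquely determined and holomorphic wherever $L_2,\dots,L_k$ are invertible. This includes $\mu=\infty$.

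Put $s(\mu)=c_0/(\mu-\frac12(\alpha+\beta))$, with $c_0>0$ so small that $|s(\mu)|\le1/(1+|\mu|)$ on $\Omega_1$.

**LEMMA 2.4.** *Let $y^0$ be real and $\xi$ complex, both of norm less than $\eta/2$. Then $\phi_k(h;y^0+s(\mu)\xi,\mu)$ extends to a holomorphic function of $(h,\xi,\mu)$ for $\mu\in\Omega_k$. It vanishes at $\mu=0$, and its norm is at most $C^k\|h\|^k$.*

*Proof.* The pair $(y^0+s(\mu)\xi,\mu)$ is admissible, so Lemma 2.3 gives holomorphy for $\mu\ne0$.

Take $\mu\in\Omega_k\setminus S$ with $\mu\ne0,\infty$. We seek a polynomial map

$$W(h)=(W^h(h),W^v(h))=(h,0)+\sum_{j=2}^kW_j(h)$$

such that $W(\Lambda h)=T(W(h))$ through degree $k$. Writing $[\,\cdot\,]_j$ for the terms of degree $j$, this means that

$$M_jW_j^h=[f\circ W]_j,\qquad L_jW_j^v=[g\circ W]_j.$$

The right sides involve only terms of $W$ of lower degree, so Lemma 2.3 allows us to solve successively.

By Cauchy's estimates, the terms of degree $i$ in $(f,g)$ have norm at most $C^i$. By induction, $\|W_j\|$ is then at most the $j$th Taylor coefficient of the solution $\hat W(\epsilon)=\epsilon+\cdots$ of

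$$\hat W=\epsilon+C\sum_{i\ge2}(C\hat W)^i.$$

This solution is analytic at $0$ by the implicit function theorem. Hence $\|W_j\|\le C^j$.

It follows that $W^v\circ(W^h)^{-1}$ is holomorphic and uniformly bounded on a ball independent of $k$, $y$ and $\mu$. It satisfies (2.5) through degree $k$, so its term of degree $k$ is $\phi_k$. Cauchy's estimate gives the stated bound for these values of $\mu$. They include all of $\partial Q_k$ and a punctured neighborhood of $0$.

As $\mu\to0$, the bound on $L_j^{-1}$ gives $W^v\to0$, and hence $\phi_k\to0$. The singularity at $\mu=0$ is therefore removable. The maximum principle in $\mu$ extends the bound from $\partial Q_k$ to all of $\Omega_k$. ∎

*Proof of Theorem 2.2.* For $p=(y,h)\in\mathbb C^n$, let

$$X_1(p,\mu)=X_1(p)=\zeta(y)+E(y)h,\qquad X_k(p,\mu)=V(y)\phi_k(h;y,\mu)\quad(k\ge2).$$

The matrix $J=X_1'(0)$ is invertible. The point $x_0$ lies on the invariant graph through $\zeta(y)$ when

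$$(2.6)\qquad \sum_{k\ge1}X_k(p,\mu)=x_0.$$

For $\mu=\infty$ and small real $p$, the left side is real and continuous, and it equals $z_0+Jp+O(\|p\|^2)$. Let $\rho>0$ be small. By Brouwer's theorem, there is a neighborhood $U$ of $z_0$ such that, for each $x_0\in U$, equation (2.6) with $\mu=\infty$ has a real solution $p^0=(y^0,h^0)$ with $\|p^0\|\le\rho$.

For other values of $\mu$ we seek $p=p^0+s(\mu)u$. For $\|u\|\le2\rho$ and $\mu\in\Omega_k$, define

$$Y_k(u,\mu)=\frac{X_k(p^0+s(\mu)u,\mu)-X_k(p^0,\infty)}{s(\mu)}.$$

The only zero of $s$ is a simple one at $\infty$, where the numerator also vanishes. So $Y_k$ is holomorphic. On $\partial Q_k$ we have $|1/s|\le Ck$, and therefore Lemma 2.4 and the maximum principle give

$$\|Y_k\|\le(C\rho)^k\qquad(k\ge2).$$

For $\|u\|\le\rho$, Cauchy's estimate then gives $\|\partial_uY_k\|\le(C\rho)^k/\rho$ when $k\ge2$. Moreover, $Y_1(0,\mu)=0$ and $\partial_uY_1=J+O(\rho)$. Hence, if $\rho$ is small, each of the maps

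$$u\mapsto u-J^{-1}\sum_{j=1}^kY_j(u,\mu),\qquad k\ge1,\ \mu\in\Omega_k,$$

sends the ball $\|u\|\le\rho$ into itself with Lipschitz constant $\frac12$. Its fixed point $u_k(\mu)$ is continuous on $\Omega_k$ and holomorphic in the interior. We have $u_1=0$ and $\|u_k-u_{k-1}\|\le(C\rho)^k$ on $\Omega_k$.

Write $p^0+su_k=(y_k,h_k)$, and put $c_k=\zeta(y_k)-\zeta(y_{k-1})$ for $k\ge2$. Then

$$(2.7)\qquad c_k(\infty)=0,\qquad \|c_k(\mu)\|\le(C\rho)^k\quad\text{on }\Omega_k.$$

If $\mu=0$ or $\mu>\beta$, then $\mu$ belongs to every $\Omega_k$. The points $(y_k,h_k)$ are then real, and they converge to a solution $(y(\mu),h(\mu))$ of (2.6) of norm at most $2\rho$, with

$$(2.8)\qquad \zeta(y(\mu))=\zeta(y^0)+\sum_{k\ge2}c_k(\mu).$$

We identify the left side of (2.8) in both cases. At $\mu=0$ all the $\phi_k$ vanish, and (2.6) becomes $X_1(p)=x_0$. If $U$ is small, a point of $Z$ nearest to $x_0$ exists, and any such point is within $2\|x_0-z_0\|$ of $z_0$. Its difference from $x_0$ is normal to $Z$, so it also yields a small solution of $X_1(p)=x_0$. Since $X_1$ is one-to-one near $0$, the nearest point is unique and $x^*=\zeta(y(0))$.

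For $\mu=1/t>\beta$ and $y=y(\mu)$, the series $\phi$ converges and satisfies (2.5) on a ball independent of $t$. Its graph contains $x_0$. Here $\theta\ge t\kappa_1/2$, so (2.4) gives $\|\Lambda\|\le1-ct$. In the maximum norm of the eigenbasis, a step on the graph thus multiplies $\|h\|$ by at most $1-ct+Ct\|h\|$. For small $\rho$ the iterates stay on the graph and converge to $z(t)=\zeta(y(1/t))$.

Finally, Cauchy's formula for the exterior of $Q_k$ gives

$$c_k(1/t)-c_k(0)=\frac1{2\pi i}\oint_{\partial Q_k}c_k(\nu)\Big[\frac1{1/t-\nu}+\frac1\nu\Big]d\nu=\frac1{2\pi i}\oint_{\partial Q_k}\frac{c_k(\nu)}{\nu}\,\frac{d\nu}{1-t\nu},$$

where $\partial Q_k$ is traversed counterclockwise. Let $\sigma$ be the sum over $k\ge2$ of the measures $c_k(\nu)\,d\nu/(2\pi i\nu)$ on $\partial Q_k$. The contour $\partial Q_k$ has length at most $Ck$, and on it $\alpha\le|\nu|\le\beta+bk$. By (2.7),

$$\int e^{a|\nu|}\,d|\sigma|\le Ce^{a\beta}\sum_{k\ge2}k\,(C\rho e^{ab})^k,$$

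which is finite once $\rho$ is small enough. Subtracting (2.8) at $0$ from (2.8) at $1/t$ gives (2.3). ∎

*Example 2.5.* Condition (2.2) cannot be dropped from Theorem 2.2. Let

$$G(h_1,h_2,v)=\big(h_1,\ 2h_2-h_1^2,\ \log(1-h_2^2)\big).$$

The origin is a normal zero with $\kappa_2=2\kappa_1=2$. Start at $(\epsilon,0,0)$, with $\epsilon>0$ small. The second coordinate of the $k$th iterate is

$$q_k(t)=\epsilon^2t\sum_{i=0}^{k-1}(1-t)^{2i}(1-2t)^{k-1-i},$$

and the last coordinate $v(t)$ of the limit satisfies $\exp(-v(t)/t)=\prod_k(1-q_k(t)^2)$. This product is holomorphic for $\operatorname{Re}(1/t)>1$. If (2.3) held, the product would have no zeros with $\operatorname{Re}(1/t)>\max(1,\beta)$.

However, $q_k(\omega/k)\to\epsilon^2\omega e^{-2\omega}$ locally uniformly in $\omega\in\mathbb C$. By Picard's theorem, the equation $\epsilon^2\omega e^{-2\omega}=1$ has infinitely many roots. The large ones have $\operatorname{Re}\omega>0$, because $e^{2\operatorname{Re}\omega}=\epsilon^2|\omega|$. Hurwitz's theorem gives numbers $\omega_k$ tending to such a root with $q_k(\omega_k/k)=1$. Since $\operatorname{Re}(k/\omega_k)\to\infty$, formula (2.3) fails for every $\beta$.

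**III. Extrapolation of the Ben-Israel Limits.** We return to (1.1). Assume that $F$ is real analytic and that $F'$ has constant rank $r$, where $1\le r<n$. (For $r=0$ or $r=n$ there is locally nothing to select.) Call $z_0$ a *regular solution* if $\nabla\Phi(z_0)=0$ and $\nabla^2\Phi(z_0)$ is positive definite on the row space of $F'(z_0)$.

**LEMMA 3.1.** *The zeros of $G=(F')^+F$ are the zeros of $\nabla\Phi$. A regular solution $z_0$ is a normal zero of $G$, and the $\kappa_i$ are the nonzero eigenvalues of $(F'^TF')^+\nabla^2\Phi$ at $z_0$. If $F(z_0)=0$, then $z_0$ is regular and nonresonant, and all $\kappa_i=1$.*

*Proof.* We have $G=(F'^TF')^+\nabla\Phi$. The first factor is analytic because its rank is constant. It is positive definite on the row space of $F'$, which contains $\nabla\Phi$. This proves the first assertion.

By the constant rank theorem, near $z_0$ we can write $F=\iota\circ\pi$, where $\pi$ is an analytic submersion into $R^r$ and $\iota$ is an analytic immersion. Put $\varphi=\frac12\|\iota\|^2$. Then $\nabla\Phi=\pi'^T\nabla\varphi$, and at critical points $\nabla^2\Phi=\pi'^T(\nabla^2\varphi)\pi'$. Regularity says that $\pi(z_0)$ is a nondegenerate minimum of $\varphi$.

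Hence $Z$ coincides near $z_0$ with a fiber of $\pi$, and its normal space at $z$ is the row space of $F'(z)$. Both factors of $G'(z)=(F'^TF')^+\nabla^2\Phi$ preserve this space and are symmetric positive definite on it. If $F(z_0)=0$, then $\nabla^2\Phi=F'^TF'$ at $z_0$, and the last assertion follows. ∎

A regular solution with nonzero residual is nonresonant if $r=1$. It is also nonresonant if $\max_i|1-\kappa_i|$, the asymptotic convergence factor of (1.1) with $t=1$, is less than $1/3$.

We can now prove the main result. Formula (1.2) is the case $\tau=1$.

**THEOREM 3.2.** *Let $F$ be real analytic, let $F'$ have constant rank $r$ with $1\le r<n$, and let $z_0$ be a regular solution satisfying (2.2), for example any zero of $F$. Let $\tau>0$ and $0<\alpha<\kappa_1/2$. There are a neighborhood $U$ of $z_0$ and constants $C$ and $N_0$ such that, for all $x_0\in U$ and $N\ge N_0$,*

$$\Big\|\sum_{i=0}^Nw_{Ni}\,z\Big(\frac{\tau}{N+1+i}\Big)-x^*\Big\|\le CN^{-\tau\alpha}.$$

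*Here the $w_{Ni}$ are given by (1.3), $z(t)$ is the limit of (1.1) from $x_0$, and $x^*$ is the point of $Z$ nearest to $x_0$.*

*Proof.* Consider the rational function

$$R_N(\nu)=\prod_{j=1}^N\Big(1-\frac\nu j\Big)\Big/\prod_{j=N+1}^{2N+1}\Big(1-\frac\nu j\Big)=\frac{(2N+1)!}{(N!)^2}\,\frac{\prod_{j=1}^N(j-\nu)}{\prod_{j=N+1}^{2N+1}(j-\nu)}.$$

At $\nu=N+1+i$, the last numerator equals $(-1)^N(N+i)!/i!$. The nonzero factors of the last denominator have product $(-1)^ii!(N-i)!$. The partial fraction expansion is therefore

$$R_N(\nu)=\sum_{i=0}^N\frac{w_{Ni}}{1-\nu/(N+1+i)}.$$

(This is the classical formula for the moments of the shifted Legendre polynomials.) In particular, $\sum_iw_{Ni}=R_N(0)=1$.

Apply Theorem 2.2 with $a=2\tau$, and let $N\ge2\tau\beta$. Then

$$(3.1)\qquad \sum_{i=0}^Nw_{Ni}\,z\Big(\frac{\tau}{N+1+i}\Big)-x^*=\int R_N(\tau\nu)\,d\sigma(\nu).$$

We bound $R_N(\nu)$ for $\tau\alpha\le\operatorname{Re}\nu\le\tau\beta$, using its first expression. The denominator has modulus at least $(1-\tau\beta/(N+1))^{N+1}\ge4^{-\tau\beta}$.

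For the numerator, let $q=\lceil|\nu|\rceil$. The factors with $j\le q$ contribute at most $\prod_{j\le q}(1+q/j)=\binom{2q}q\le4^q$. For the others we use

$$|1-\nu/j|\le\exp\Big(-\frac{\operatorname{Re}\nu}{j}+\frac{|\nu|^2}{2j^2}\Big),\qquad \sum_{q<j\le N}\frac1j\ge\log\frac N{q+1},\qquad \sum_{j>q}\frac1{j^2}\le\frac1q.$$

They contribute at most $e^{|\nu|/2}(q+1)^{\tau\beta}N^{-\operatorname{Re}\nu}$. Since $\log4+\frac12<2$, we obtain

$$|R_N(\nu)|\le Ce^{2|\nu|}N^{-\tau\alpha}.$$

Substituting this in (3.1) and using the bound on $\sigma$ completes the proof. ∎

Any algebraic rate can thus be obtained by increasing $\tau$, at the price of a smaller $U$. If the weights may depend on the problem, finitely many limits give $x^*$ exactly.

**THEOREM 3.3.** *Let $F$ and $z_0$ be as in Theorem 3.2. There are a neighborhood $U$ of $z_0$ and a number $\bar t>0$ with the following property. For every $x_0\in U$ and every infinite set $\mathcal T\subset(0,\bar t\,]$, the point $x^*$ is an affine combination of at most $n+1$ of the limits $z(t)$, $t\in\mathcal T$. In particular, if infinitely many steplengths in $(0,\bar t\,]$ lead from $x_0$ to the same solution, that solution is $x^*$.*

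*Proof.* Apply Theorem 2.2 with $a=1$, and let $\bar t=1/(2\beta)$. It suffices to show that any affine function $\chi:R^n\to R$ that vanishes on $z(\mathcal T)$ also vanishes at $x^*$. Applying the linear part of $\chi$ to $\sigma$ gives a scalar measure $\sigma_\chi$ with

$$\chi(z(t))=\chi(x^*)+\int\frac{d\sigma_\chi(\nu)}{1-t\nu}.$$

The right side is analytic on $(0,1/\beta)$. It is infinitely differentiable on $[0,\bar t\,]$, since there $|1-t\nu|\ge\frac12$ and $\sigma_\chi$ has moments of all orders. Its zeros accumulate somewhere in $[0,\bar t\,]$. By the identity theorem, or by Taylor's theorem if they accumulate at $0$, all its Taylor coefficients at $0$ vanish. That is,

$$\chi(x^*)+\int d\sigma_\chi=0,\qquad \int\nu^j\,d\sigma_\chi=0\quad(j\ge1).$$

The function $\gamma(\omega)=\chi(x^*)+\int e^{\omega\nu}\,d\sigma_\chi(\nu)$ is holomorphic for $|\operatorname{Im}\omega|<1$, and all its Taylor coefficients at $0$ vanish. Hence $\gamma\equiv0$. Since $\operatorname{Re}\nu\ge\alpha>0$ on the support of $\sigma_\chi$, letting $\omega\to-\infty$ gives $\chi(x^*)=0$. ∎

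The same proofs apply to steepest descent, $G=\nabla\Phi$, and to the Levenberg-Marquardt iteration, $G=(\delta I+F'^TF')^{-1}\nabla\Phi$ with $\delta>0$ fixed. For these methods the $\kappa_i$ are the nonzero eigenvalues of the corresponding $G'(z_0)$, and (2.2) must be assumed even when the residual is zero.

*Example 3.4.* For $|u|<\frac12$ let

$$A(u)=\tfrac12\big(1-\sqrt{1-4u^2}\big)=\sum_{j\ge1}e_ju^{2j},$$

where $e_1=1$ and all $e_j>0$. Define

$$F(u,v)=u\exp\Big(v-\int_0^u\frac{A(s)}s\,ds\Big).$$

The gradient of $F$ is the exponential factor times $(1-A,u)$. Since $A(1-A)=u^2$, we find that $(F')^+F=(u,A(u))$.

Start at $x_0=(\epsilon,\epsilon)$, with $0<\epsilon<\frac12$. Then $x^*=(0,\epsilon)$ and $u_k=(1-t)^k\epsilon$. For $0<t<2$ the limit is $z(t)=x^*-(0,d(t))$, where

$$(3.2)\qquad d(t)=\sum_{j\ge1}\frac{e_j\epsilon^{2j}\,t}{1-(1-t)^{2j}}=\frac{\epsilon^2}{2-t}+\cdots.$$

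We draw three conclusions.

First, $d(t)>\epsilon^2/2$ for all $t\in(0,2)$. So neither a choice of constant steplength, nor the limit $t\to0$, nor any convex combination of limits gives $x^*$. Negative weights are unavoidable. The case $N=1$, $\tau=2$ of our formula is $4z(2/3)-3z(1)$, which already removes the leading term of (3.2).

Second, although each term of (3.2) vanishes at $t=\infty$, the sum cannot be continued analytically to that point. Let $\omega\ne1$ be a root of unity, and put $1-t=\varrho\omega$ with $0<\varrho<1$. Since $|1-(\varrho\omega)^{2j}|\ge1-\varrho$, dominated convergence gives

$$\lim_{\varrho\to1}(1-\varrho)\,d(t)=(1-\omega)\sum_{j:\ \omega^{2j}=1}\frac{e_j\epsilon^{2j}}{2j}\ne0.$$

The circle $|1-t|=1$ is thus a natural boundary for $z(t)$.

Third, Theorem 3.2 is false for $C^\infty$ functions. For $0<t\le1$ and $\epsilon\le\frac18$, the iterates satisfy

$$|u_k|\le\epsilon,\qquad \tfrac34\epsilon\le\epsilon-A(\epsilon)\le v_k\le\epsilon-\tfrac12(\epsilon^2-u_k^2).$$

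Take $\epsilon_i=2^{-i}$ for $i\ge3$. Each point $(0,\epsilon_i)$ then has a neighborhood that contains no iterate from any of the starting points $(\epsilon_j,\epsilon_j)$, for any $t\in(0,1]$. Add to $F$ bump functions with disjoint supports in these neighborhoods, nonzero at the points $(0,\epsilon_i)$. If their sizes decrease fast enough, the resulting function $\tilde F$ is $C^\infty$, has a derivative of rank one, and vanishes at the origin.

From $(\epsilon_i,\epsilon_i)$ and for $0<t\le1$, the iterates for $\tilde F$ are exactly those for $F$. For large $i$, Theorem 3.2 applied to $F$ shows that the right side of (1.2) equals $(0,\epsilon_i)$. This point is not a solution for $\tilde F$.

We close with two limitations. The weights (1.3) grow exponentially with $N$, so the limits are needed to a number of digits proportional to $N$. Formula (1.2) shows what the Ben-Israel limits determine, and we do not offer it as a practical substitute for the methods of [5], [9], [10]. Also, the map in Example 2.5 was not constructed from a least squares problem, and we do not know whether (1.2) can fail for (1.1) at a resonant solution with nonzero residual.

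---

1. F. BACH, "On the effectiveness of Richardson extrapolation in data science," *SIAM J. Math. Data Sci.*, v. 3, 2021, pp. 1251–1277.
2. A. BEN-ISRAEL, "A Newton-Raphson method for the solution of systems of equations," *J. Math. Anal. Appl.*, v. 15, 1966, pp. 243–252.
3. W.-J. BEYN, "On smoothness and invariance properties of the Gauss-Newton method," *Numer. Funct. Anal. Optim.*, v. 14, 1993, pp. 503–514.
4. P. T. BOGGS, "The convergence of the Ben-Israel iteration for nonlinear least squares problems," *Math. Comp.*, v. 30, 1976, pp. 512–522.
5. S. L. CAMPBELL, P. KUNKEL & K. BOBINYEC, "A minimal norm corrected underdetermined Gauß-Newton procedure," *Appl. Numer. Math.*, v. 62, 2012, pp. 592–605.
6. S. MARMI & D. SAUZIN, "Quasianalytic monogenic solutions of a cohomological equation," *Mem. Amer. Math. Soc.*, v. 164, no. 780, 2003; arXiv:math/0101149.
7. S. MARMI & D. SAUZIN, "A quasianalyticity property for monogenic solutions of small divisor problems," *Bull. Braz. Math. Soc.*, v. 42, 2011, pp. 45–74; arXiv:0706.0138.
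8. S. OYMAK & M. SOLTANOLKOTABI, "Overparameterized nonlinear learning: Gradient descent takes the shortest path?," arXiv:1812.10004, 2018.
9. F. PES & G. RODRIGUEZ, "The minimal-norm Gauss-Newton method and some of its regularized variants," *Electron. Trans. Numer. Anal.*, v. 53, 2020, pp. 459–480.
10. F. PES & G. RODRIGUEZ, "A doubly relaxed minimal-norm Gauss-Newton method for underdetermined nonlinear least-squares problems," arXiv:2101.07560, 2021.
11. Z. ZENG, "A Newton's iteration converges quadratically to nonisolated solutions too," arXiv:2101.09180, 2021.
12. R. ZHANG, "Newton retraction as approximate geodesics on submanifolds," arXiv:2006.14751, 2020.
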